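# Controllability of Cone-Constrained Linear Stochastic Systems: a Brammer-Type Criterion and Undecidability

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the equation $dX=(AX+Bu)dt+(CX+Du)dW$ with constant coefficients and square-integrable controls in a closed convex cone $K$. Its controllability governs the strict feasibility of terminal constraints in cone-constrained Linear Quadratic (LQ) problems.

First, we characterise exact controllability in finite time. It holds if and only if $D$ maps $K$ onto the space of all volatilities and no non-zero closed convex cone of the state space satisfies a second-order tangency condition. When the volatility can be chosen freely, we make the criterion explicit, and for three solvable classes we reduce it to an eigenvector test.

Our main result is that no algorithm decides controllability in general. This holds in a fixed, large dimension, with integer coefficients, one Brownian motion and a single sign constraint on the control. It covers exact, approximate and null controllability, mean-square stabilisability, strict feasibility of one quadratic terminal constraint, and finiteness of the infinite-horizon LQ value. Lastly, the Lagrange multipliers of strictly feasible problems admit no computable bound.

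**Keywords:** Controllability, Cone Constraints, Duality, Strict Feasibility, Lagrange Multiplier, Hilbert's Tenth Problem

## Notation

- $W$: a $d$-dimensional Brownian motion, with augmented natural filtration $\mathbb F=(\mathcal F_t)$
- $|\cdot|$, $\langle\cdot,\cdot\rangle$: the Euclidean (Frobenius) norm and inner product
- $\|\cdot\|$: the $L^2$ norm of a random variable or of a process
- $M^\intercal$: the adjoint of a linear map $M$
- $M[z]=\operatorname{tr}(z^\intercal Mz)$, for $M\in\mathbb R^{n\times n}$ and $z$ a vector or matrix with $n$ rows
- $K^*=\{y:\langle y,u\rangle\ge0\text{ for all }u\in K\}$: the dual cone
- $\Pi_K$: the projection onto $K$
- A convex cone is *pointed* if it contains no line.

# 1 Introduction

## 1.1 Overview

Shi [20] removes terminal expectation constraints from LQ problems by a Lagrange multiplier. The multiplier exists under a strict feasibility assumption, called (SF1) for a scalar state with constrained controls and (SF2) for a multidimensional mean-field state with free controls. The same work proposes duality as a way to handle control constraints in higher dimension. To combine the two methods, one has to know when a terminal constraint is strictly feasible under a control constraint. For the constraints $\mathbb E|X_T|^2\le\varepsilon$, strict feasibility for every $\varepsilon>0$ and every initial state is exactly approximate null controllability.

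Two special cases have finite tests.

- **No noise.** Brammer [5] showed that a linear system with controls in a cone is controllable if and only if a rank condition holds and $A^\intercal$ has no real eigenvector $y$ with $B^\intercal y\in K^*$. Aubin, Frankowska and Olech [1] extended this to convex processes.
- **No constraint.** Peng [17] characterised exact controllability of linear SDEs by rank conditions. Approximate controllability was treated in [8, 11]. Lü and Wang [15] recently unified the approximate and null notions, and [22] gives Hautus criteria for backward-structured mean-field systems.

We know of no general criterion when both noise and a cone are present. The explicit cone-constrained LQ theory in [9, 12, 14] concerns scalar states.

We give a criterion for exact controllability, valid for every closed convex cone and all constant coefficients (Theorem 2.3.2). We then show that it cannot be replaced by a finite test. Consider

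$$dX=(AX+Hv+bu)\,dt+v\,dW,\qquad v\in\mathbb R^n,\quad u\ge0,$$

with one Brownian motion and a scalar control $u$. In Theorem 4.3.1 we construct a computable family of such systems, with integer coefficients and fixed $n$. Each member has one of two opposite behaviours:

- it is exactly controllable in arbitrarily short time; or
- from a specified $x\ne0$, every control gives $\mathbb E|X_t|^2\ge|x|^2$ for all $t$.

Deciding which behaviour occurs is as hard as the halting problem. So the strict feasibility assumption cannot be checked by any algorithm for multidimensional cone-constrained problems.

Undecidability was known for hybrid systems [4], for discrete-time linear reachability with non-convex control sets [10], and for the existence of a common invariant cone of finitely many matrices [18]. The last result is the closest to ours. Here the dynamics are linear, the control set is a half-space, and a single Brownian path has to supply all the choices.

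Several ingredients are known. The duality in Section 2.2 is the standard one of controllability theory. The form of the tangency condition comes from stochastic viability [2, 7]. The encoding of Diophantine equations by trigonometric polynomials is due to Richardson [19], with $\pi$ removed by Laczkovich [13]. Realising a Volterra kernel by a bilinear system is classical [6].

## 1.2 Outline of the paper

Chapter 2 proves the general criterion. Chapter 3 makes it explicit when the volatility is free. Chapter 4 proves undecidability. Chapter 5 applies it to constrained LQ problems. Chapter 6 discusses the limitations.

# 2 Exact Controllability

## 2.1 Introduction

Let $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times m}$. Let $C:\mathbb R^n\to\mathbb R^{n\times d}$ and $D:\mathbb R^m\to\mathbb R^{n\times d}$ be linear, and let $K\subseteq\mathbb R^m$ be a closed convex cone. The state follows

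$$dX_t=(AX_t+Bu_t)dt+(CX_t+Du_t)dW_t,\qquad X_0=x\in\mathbb R^n. \tag{2.1}$$

A control is *admissible* if it is progressively measurable, $K$-valued and square-integrable on bounded intervals. Let $\mathcal R_T(x)\subseteq L^2(\mathcal F_T;\mathbb R^n)$ be the set of resulting terminal values.

**Definition 2.1.1** *At time $T>0$, system (2.1) is*

- *exactly controllable if $\mathcal R_T(x)$ is the whole space for every $x$;*
- *approximately controllable if $\mathcal R_T(x)$ is dense for every $x$;*
- *null controllable if $0\in\mathcal R_T(x)$ for every $x$;*
- *approximately null controllable if $0\in\overline{\mathcal R_T(x)}$ for every $x$.*

*It is stabilisable if every $x$ admits a control with $\mathbb E|X_t|^2\to0$ as $t\to\infty$.*

## 2.2 The Dual System

A *dual process* on $[0,T]$ is a pair $(Y,Z)$, with $Y_0\in\mathbb R^n$ and $Z\in L^2_{\mathbb F}(0,T;\mathbb R^{n\times d})$, such that

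$$dY_t=-(A^\intercal Y_t+C^\intercal Z_t)dt+Z_tdW_t .$$

By solvability of linear backward SDEs [3], every element of $L^2(\mathcal F_T;\mathbb R^n)$ is the terminal value of exactly one dual process. Itô's formula gives

$$\mathbb E\langle X_T,Y_T\rangle=\langle x,Y_0\rangle+\mathbb E\int_0^T\langle u_t,B^\intercal Y_t+D^\intercal Z_t\rangle dt. \tag{2.2}$$

Define

$$\delta(Y,Z)=\big\|\operatorname{dist}(B^\intercal Y+D^\intercal Z,K^*)\big\|.$$

Call $(Y,Z)$ *positive* if $\delta(Y,Z)=0$. Let $N_T$ be the convex cone of initial values of positive dual processes on $[0,T]$.

**Lemma 2.2.1** *At time $T$:*

*(a) Exact controllability holds if and only if there is $c$ with $\|Y_T\|\le c\,\delta(Y,Z)$ for all dual processes.*

*(b) Approximate controllability holds if and only if the only positive dual process is zero.*

*(c) Approximate null controllability implies $N_T=\{0\}$.*

*Proof.* Let $\mathcal B$ be the set of terminal values reached from $0$ with $\|u\|\le1$. It is convex and weakly compact. By (2.2) and the identity $|\Pi_K(-\eta)|=\operatorname{dist}(\eta,K^*)$,

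$$\sup_{\xi\in\mathcal B}\mathbb E\langle\xi,-Y_T\rangle=\delta(Y,Z).$$

Each $\mathcal R_T(x)$ is a translate of the cone $\bigcup_{k\ge1}k\mathcal B$. By Baire's theorem applied to $\mathcal B\cap(-\mathcal B)$, this cone is the whole space if and only if $\mathcal B$ contains a ball about $0$. Parts (a) and (b) now follow by separation.

For (c), take a positive dual process and $x=Y_0$. Then (2.2) gives $\|X_T\|\,\|Y_T\|\ge|Y_0|^2$ for every control, so $Y_0=0$. □

The conic form of Peng's rank assumption on $D$ is

**(H)** $DK=\mathbb R^{n\times d}$.

A convex cone in finite dimension is the whole space if and only if its dual cone is $\{0\}$. So (H) says that $D^\intercal z\in K^*$ only for $z=0$. By compactness of the unit sphere, (H) then gives a constant $\gamma$ with

$$|z|\le\gamma\big(|y|+\operatorname{dist}(B^\intercal y+D^\intercal z,K^*)\big)\quad\text{for all }y,z. \tag{2.3}$$

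**Theorem 2.2.2** *System (2.1) is exactly controllable at $T$ if and only if (H) holds and $N_T=\{0\}$. Under (H), the cone $N_T$ is closed and the four controllability notions at time $T$ coincide.*

*Proof.* Suppose $z\neq0$ and $D^\intercal z\in K^*$. Take $Y_0=0$ and $Z=z\mathbf 1_{[T-h,T]}$. As $h\to0$, we have $\|Y_T\|^2=h|z|^2+o(h)$, while $\delta(Y,Z)^2\le|B|^2\|Y\|^2=O(h^2)$. By Lemma 2.2.1(a), condition (H) is necessary. By part (c), so is $N_T=\{0\}$.

Now assume (H). Itô's formula, (2.3) and Gronwall's lemma give

$$\sup_{t\le T}\|Y_t\|+\|Z\|\le c_T\big(|Y_0|+\delta(Y,Z)\big). \tag{2.4}$$

The map $(Y_0,Z)\mapsto\delta(Y,Z)$ is convex and continuous, hence weakly lower semicontinuous. Suppose $Y_0^k\to y$ and $\delta(Y^k,Z^k)\to0$. By (2.4), a subsequence of $Z^k$ converges weakly, so $y\in N_T$.

This proves that $N_T$ is closed. If $N_T=\{0\}$, it also proves $|Y_0|\le c\,\delta(Y,Z)$, since otherwise there would be such a sequence with $|Y_0^k|=1$. Together with (2.4), this is the inequality of Lemma 2.2.1(a). The four notions coincide by Lemma 2.2.1(c). □

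## 2.3 Obstruction Cones

We next remove the stochastic processes from the criterion. Put

$$\Gamma(y)=\{z:B^\intercal y+D^\intercal z\in K^*\},\qquad \mathcal L^z\varphi(y)=-\langle A^\intercal y+C^\intercal z,\nabla\varphi(y)\rangle+\tfrac12\nabla^2\varphi(y)[z].$$

**Definition 2.3.1** *A closed convex cone $N\ne\{0\}$ in $\mathbb R^n$ is an obstruction cone if, whenever $\varphi\in C^2(\mathbb R^n)$ and $\varphi|_N$ has a local maximum at $y\in N$, there is $z\in\Gamma(y)$ with $\mathcal L^z\varphi(y)\le0$.*

**Theorem 2.3.2** *System (2.1) is exactly controllable at some time if and only if (H) holds and there is no obstruction cone.*

*If (H) holds and $N$ is an obstruction cone, then every admissible control satisfies*

$$\mathbb E|X_t|^2\ge e^{-\kappa t}|\Pi_Nx|^2,\qquad \kappa=2|A|+2\gamma|C|+\gamma^2. \tag{2.5}$$

*Proof.* By Theorem 2.2.2 we may assume (H).

*Step 1: failure of controllability produces an obstruction cone.* Suppose that no time $T$ works. The cones $N_T$ are non-zero, closed and decreasing, so $N=\bigcap_TN_T\ne\{0\}$. If $(Y,Z)$ is positive on $[0,T]$, freezing the Brownian path up to time $t$ shows that $Y_t\in N_{T-t}$ almost surely.

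Fix $y\in N$. For each integer $k$, consider those $Z$ on $[0,1]$ whose dual process from $y$ is positive and stays in $N_k$. This set is closed and convex, and it is bounded by (2.4). It is non-empty, because we can restrict a positive process on $[0,k+1]$. These sets decrease, so by weak compactness they have a common element. Hence some positive dual process from $y$ stays in $N$ on $[0,1]$.

Let $\varphi|_N$ have a local maximum at $y$, and suppose no $z\in\Gamma(y)$ has $\mathcal L^z\varphi(y)\le0$. The map $\Gamma$ has closed graph and is locally bounded by (2.3). So $\mathcal L^z\varphi(y')>0$ for all $y'$ in a small ball about $y$ and all $z\in\Gamma(y')$. Let $\tau$ be the exit time from this ball, capped at $1$. Itô's formula gives $\mathbb E\varphi(Y_\tau)>\varphi(y)$, a contradiction.

*Step 2: a differential inequality.* Let $N$ be an obstruction cone and set

$$w(x)=\tfrac12|\Pi_Nx|^2=\max_{y\in N}\big(\langle x,y\rangle-\tfrac12|y|^2\big).$$

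The function $w$ is convex, and $\nabla w=\Pi_N$ is Lipschitz. Let $x$ be a point of twice differentiability. Put $y=\Pi_Nx$ and $G=\nabla^2w(x)+\varepsilon I$ with $\varepsilon>0$. For small $h$,

$$w(x+h)\le w(x)+\langle y,h\rangle+\tfrac12G[h].$$

For $y'\in N$ near $y$, take $h=G^{-1}(y'-y)$ and use $\langle x+h,y'\rangle-\frac12|y'|^2\le w(x+h)$. This gives

$$\varphi(y'):=\langle x,y'\rangle-\tfrac12|y'|^2+\tfrac12G^{-1}[y'-y]\le w(x)=\varphi(y).$$

By Definition 2.3.1, some $z\in\Gamma(y)$ satisfies

$$\tfrac12G^{-1}[z]\le\langle A^\intercal y+C^\intercal z,x-y\rangle+\tfrac12|z|^2 .$$

Let $u\in K$ and $\sigma=Cx+Du$. Since $\frac12G[\sigma]\ge\langle z,\sigma\rangle-\frac12G^{-1}[z]$ and $|z|\le\gamma|y|$,

$$\langle y,Ax+Bu\rangle+\tfrac12G[\sigma]\ge\langle B^\intercal y+D^\intercal z,u\rangle+\langle A^\intercal y+C^\intercal z,y\rangle-\tfrac12|z|^2\ge-\kappa w(x).$$

Let $\mathcal G^u$ be the generator of (2.1) for the constant control $u$. Letting $\varepsilon\to0$, we obtain $\mathcal G^uw\ge-\kappa w$ almost everywhere, for all $u\in K$.

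*Step 3: integration.* Let $w_\eta$ be a mollification of $w$ at scale $\eta\le1$. The Hessian of $w$ is bounded and the coefficients are linear, so

$$\mathcal G^uw_\eta(x)\ge-\kappa w_\eta(x)-c\eta(1+|x|+|u|)$$

for every $x$ and every $u\in K$. Apply Itô's formula to $e^{\kappa t}w_\eta(X_t)$, take expectations and let $\eta\to0$. This gives $\mathbb Ew(X_t)\ge e^{-\kappa t}w(x)$, which implies (2.5). In particular, no non-zero $x\in N$ can be steered to $0$. □

## 2.4 Conclusion

Under (H), the rate $\kappa$ is a threshold. If every initial state can be made to decay in mean square at an exponential rate greater than $\kappa$, then every square-integrable target can be reached exactly in finite time.

# 3 Systems with Free Volatility

## 3.1 Introduction

We now consider

$$dX=\Big(AX+\sum_{j=1}^dH_jv_j+Bu\Big)dt+\sum_{j=1}^dv_j\,dW^j,\qquad v_j\in\mathbb R^n,\quad u\in K. \tag{3.1}$$

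This is a system of type (2.1), with control cone $\mathbb R^{n\times d}\times K$, and (H) holds for it.

Conversely, (2.1) takes this form whenever $D$ maps $K\cap(-K)$ onto $\mathbb R^{n\times d}$. To see this, choose a linear right inverse $\Lambda$ of $D$ with values in $K\cap(-K)$, and write the control as $u+\Lambda(v-CX-Du)$.

## 3.2 The Generated Cone

Put $A_0=A+\frac12\sum_jH_j^2$. Let $\mathcal S_T$ be the set of finite products of matrices $e^{sH_j}$ with $s\in\mathbb R$ and $e^{-\tau A_0}$ with $\tau\ge0$, in which the times $\tau$ sum to at most $T$. Let $\mathcal C_T$ be the convex cone generated by $\mathcal S_TBK$.

**Theorem 3.2.1** *For system (3.1), $N_T=\mathcal C_T^*$. Hence it is exactly controllable at $T$ if and only if $\mathcal C_T=\mathbb R^n$.*

*Proof.* A dual process is positive exactly when $Z_j=-H_j^\intercal Y$ and $B^\intercal Y\in K^*$. The first condition says $Y_t=\Phi_tY_0$, where

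$$d\Phi=-A_0^\intercal\Phi\,dt-\sum_jH_j^\intercal\Phi\circ dW^j,\qquad\Phi_0=I.$$

By the Stroock–Varadhan support theorem [21], the support of $\Phi_t$ is the closure of the set of values obtained when $W$ is replaced by a piecewise linear path. Linear coefficients are covered by localisation.

For $t>0$, this closure equals the closure of the transposed products whose times $\tau$ sum to $t$. One inclusion is the Lie–Trotter formula, and the other follows by using steep linear pieces. Since $K^*$ is closed, $Y_0\in N_T$ if and only if $B^\intercal g^\intercal Y_0\in K^*$ for all $g\in\mathcal S_T$. The second statement follows from Theorem 2.2.2. □

Peng's rank condition for (3.1) is

**(R)** No proper subspace contains $BK$ and is invariant under $A_0,H_1,\dots,H_d$.

**Lemma 3.2.2** *(a) The cone $N_T$ is invariant under every $e^{sH_j^\intercal}$. It is pointed if and only if (R) holds.*

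*(b) A non-zero pointed closed convex cone that is invariant under $e^{sM}$ for all $s\ge0$ contains an eigenvector of $M$.*

*Proof.* (a) Invariance follows from the definition of $\mathcal S_T$. Differentiating products at zero shows that $\mathcal C_T$ spans the smallest invariant subspace containing $BK$. Finally, $N_T\cap(-N_T)$ is the orthogonal complement of this span.

(b) By Brouwer's theorem on a compact base of the cone, $e^{M/2^k}$ fixes a ray in the cone. The sets of fixed rays are compact and decrease in $k$. A common ray is fixed by every $e^{sM}$, so it is an eigenray of $M$. □

**Corollary 3.2.3** *Let $d=1$ and assume (R). If $H_1^\intercal$ has no real eigenvector $y$ with $B^\intercal y\in K^*$, then (3.1) is exactly controllable at every $T>0$.*

*Proof.* If $N_T\ne\{0\}$, Lemma 3.2.2 gives such an eigenvector. □

## 3.3 Brammer's Eigenvector Test

**Theorem 3.3.1** *Suppose that $A_0,H_1,\dots,H_d$ generate a solvable Lie algebra and that one of the following holds:*

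*(i) $A_0$ commutes with every $H_j$;*

*(ii) every $H_j$ has real spectrum;*

*(iii) all eigenvalues of $A_0$ have the same real part.*

*Then (3.1) is exactly controllable at some time if and only if (R) holds and $A_0^\intercal,H_1^\intercal,\dots,H_d^\intercal$ have no common real eigenvector $y$ with $B^\intercal y\in K^*$.*

*Proof.* If (R) fails or such an eigenvector exists, then $N_T\neq\{0\}$ for every $T$.

Conversely, assume (R) and suppose $N_T\ne\{0\}$ for every $T$. Write $L=-A_0^\intercal$ and $F_j=H_j^\intercal$. The cone $\bigcap_TN_T$ is non-zero, pointed and invariant under $e^{\tau L}$ for $\tau\ge0$ and under $e^{sF_j}$ for $s\in\mathbb R$. Choose a non-zero closed convex invariant subcone $N$ whose span $V$ has least dimension. Then $N$ meets every proper invariant subspace of $V$ only at $0$.

By Lie's theorem, there is a non-zero linear map $\chi:V\to\mathbb C$ with $\chi L=\alpha\chi$ and $\chi F_j=\beta_j\chi$. Its kernel is a proper invariant subspace, so the convex cone $\chi(N)$ is non-zero and contains no line. This cone is invariant under multiplication by $e^{\tau\alpha}$ and $e^{s\beta_j}$. Hence $\alpha$ and the $\beta_j$ are real.

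Passing to a real or imaginary part, we may take $\chi$ real. By the same kernel argument, we may take it positive on $N\setminus\{0\}$. Then $\Sigma=N\cap\{\chi=1\}$ is a convex body in its hyperplane. The groups $e^{s(F_j-\beta_j)}$ map $\Sigma$ affinely onto itself, so they fix its centroid.

In case (iii), the maps $e^{\tau(L-\alpha)}$ preserve volume. So they also map $\Sigma$ onto itself, and the centroid is a common eigenvector.

For the other cases, let $N'=\{y\in N:F_jy=\beta_jy\text{ for all }j\}$. This cone contains the centroid. In case (i), it is invariant under $e^{\tau L}$. In case (ii), $F_j-\beta_j$ has real spectrum and generates a bounded group on $V$, so it vanishes on $V$ and $N'=N$. In both cases, Lemma 3.2.2(b) gives an eigenvector of $L$ in $N'$. □

**Example 3.3.2** *The test fails in general, already for $n=2$ and $d=1$.* Take

$$H_1=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad A_0=-\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad B=\begin{pmatrix}1\\0\end{pmatrix},\qquad K=\mathbb R_+.$$

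Condition (R) holds and there is no common eigenvector. However, every matrix in $\mathcal S_T$ has non-negative entries, so $\mathcal C_T\subseteq\mathbb R^2_+$.

## 3.4 Conclusion

With $H_j=0$, Theorem 3.3.1 gives Brammer's condition. When $K$ is a subspace, Theorem 3.2.1 gives Peng's condition. The next chapter shows that a rank-one change to the drift of a system in class (iii) makes controllability undecidable.

# 4 Undecidability

## 4.1 Introduction

We use the negative solution of Hilbert's tenth problem in the following form.

**Theorem 4.1.1** *Let $\mathcal H\subseteq\mathbb N$ be the halting set. There is an integer polynomial $p(\theta,\xi_1,\dots,\xi_\nu)$ such that, for $\theta\in\mathbb N$, the polynomial $p(\theta,\cdot)$ has a zero in $\mathbb Z^\nu$ if and only if $\theta\in\mathcal H$.*

*Proof.* See [16]. The four-square theorem passes from natural to integer unknowns. □

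Fix this polynomial, and let $k\ge1$ bound its degree in $\xi$. We shall build a dual process whose sign is determined by successive increments of the Brownian path. It can become negative only on paths whose increments encode a zero of $p(\theta,\cdot)$.

## 4.2 Construction of the Systems

For $s=(s_0,\dots,s_\nu)$, let $P(s)=s_0^k\,p(\theta,s_1/s_0,\dots,s_\nu/s_0)$. This is a homogeneous integer polynomial of degree $k$. Let $|P|_1$ be the sum of the absolute values of its coefficients. Define

$$G(s)=5\cdot2^kk^2(1+|P|_1)^2(1+|s|^2)^k,$$

$$f(s)=P(s)^2+G(s)\sum_{i=0}^\nu(1-\cos s_i)+(s_0-6)^2-1 .$$

**Lemma 4.2.1** *If $\xi$ is an integer zero of $p(\theta,\cdot)$, then $f(2\pi,2\pi\xi)<0$. Conversely, if $f(s)<0$, there is an integer zero $\xi$ with $|2\pi\xi_i-s_i|<1$ for $1\le i\le\nu$.*

*Proof.* The first claim holds because $(2\pi-6)^2<1$.

Let $f(s)<0$, and let $s^*$ be a nearest point of $2\pi\mathbb Z^{\nu+1}$ to $s$. Since $|s_0-6|<1$, we have $s^*=2\pi(1,\xi)$ with $\xi\in\mathbb Z^\nu$. The inequality $1-\cos a\ge a^2/5$ on $[-\pi,\pi]$ gives $|s-s^*|^2<5/G(s)\le1$.

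Within distance $1$ of $s$, we have $|\nabla P|^2\le k^2|P|_1^2(1+|s|)^{2k}\le G(s)/5$. Therefore $|P(s^*)|<|P(s)|+1<2$. But $P(s^*)=(2\pi)^kp(\theta,\xi)$ and $p(\theta,\xi)$ is an integer, so $p(\theta,\xi)=0$. □

**The state space.** Put $\ell=\nu+2$ and $r=2k(\ell+1)$. Consider the spaces of functions of one real variable

$$\mathcal P=\operatorname{span}\{a^i,\ a^i\cos a,\ a^i\sin a:\ 0\le i\le r\},\qquad\mathcal P_0=\{\psi\in\mathcal P:\psi(0)=0\}.$$

Let $E_j=\mathcal P\otimes\mathcal P_0^{\otimes(j-1)}$, viewed as a space of functions of $j$ variables, and set

$$E=E_1\oplus\dots\oplus E_\ell .$$

As a basis of $\mathcal P$, take the listed functions with $\cos a$ replaced by $\cos a-1$. Removing the constant $1$ leaves a basis of $\mathcal P_0$. Tensor products give a basis of $E$, which identifies $E$ with $\mathbb R^n$. The dimension $n$ does not depend on $\theta$.

**The operators.**

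- Let $F$ be differentiation in the first variable on each $E_j$. Then $e^{aF}$ is translation of that variable by $a$, and the only real eigenvalue of $F$ is $0$.
- Let $L_0:E_j\to E_{j-1}$ be $\psi\mapsto\psi(0,\cdot)$ for $j\ge2$, and let $L_0=0$ on $E_1$.
- Let $b$ be the basis vector $1\in E_1$. Then $\langle b,y\rangle=\psi_1(0)$ for $y=(\psi_1,\dots,\psi_\ell)$.

These have integer entries and do not depend on $\theta$. The parameter enters through

$$q(a_1,\dots,a_\ell)=(a_1\cdots a_\ell)^{2k\ell}\,f(a_1-a_\ell,\dots,a_{\ell-1}-a_\ell).$$

The polynomials appearing in $f$ have degree at most $2k$, and $\cos(a_i-a_\ell)=\cos a_i\cos a_\ell+\sin a_i\sin a_\ell$. So $q\in\mathcal P_0^{\otimes\ell}\subseteq E_\ell$, and $q$ has integer coordinates. It is non-zero because $f(0)=35$. Define

$$L=L_0+qb^\intercal .$$

The range of $L$ lies in $\bigoplus_j\mathcal P_0^{\otimes j}$, and $L$ vanishes on that subspace. Hence

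$$L^2=0,\qquad e^{\tau L}=I+\tau L. \tag{4.1}$$

For $y=(\psi_1,\dots,\psi_\ell)$ and $j\ge1$, put

$$\Omega_j(a_1,\dots,a_j;y)=\langle b,\ e^{a_jF}Le^{a_{j-1}F}L\cdots Le^{a_1F}y\rangle .$$

**Lemma 4.2.2** *For $1\le j\le\ell$, we have $\Omega_j(\cdot\,;y)=\psi_j$. For every $j\ge1$,*

$$\Omega_{j+\ell}(a_1,\dots,a_{j+\ell};y)=\Omega_j(a_1,\dots,a_j;y)\,q(a_{j+1},\dots,a_{j+\ell}).$$

*Proof.* On $E_i$ with $i\ge2$, the map $Le^{aF}$ substitutes $a$ for the first variable. On $E_1$, it sends $\psi$ to $\psi(a)q\in E_\ell$. So it moves the summands cyclically, and only the component $\psi_i$ with $i\equiv j\pmod\ell$ contributes to $\Omega_j$. Both formulas follow by making the substitutions in order. □

**The system.** Set

$$H=-2F^\intercal,\qquad A_*=-(L_0+2F^2)^\intercal,\qquad A=A_*-bq^\intercal+\lambda I.$$

Here $\lambda$ is $2|H|^2$ plus the sum of the absolute values of the entries of $A_*-bq^\intercal$. With $d=1$, consider

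$$dX=(AX+Hv+bu)\,dt+v\,dW,\qquad v\in\mathbb R^n,\quad u\ge0. \tag{$S_\theta$}$$

For this system, $-A_0^\intercal=L-\lambda I$. The term $\lambda I$ only multiplies the elements of $\mathcal S_T$ by positive numbers. By Theorem 3.2.1 and (4.1), $y\in N_T$ if and only if

$$\langle b,\ e^{a_mF}(I+\tau_{m-1}L)\cdots(I+\tau_1L)e^{a_1F}y\rangle\ge0 \tag{4.2}$$

for all $m\ge1$, all real $a_i$, and all $\tau_i\ge0$ with $\sum\tau_i\le T$.

## 4.3 The Main Theorem

**Theorem 4.3.1** *The systems $(S_\theta)$ have a fixed dimension, one Brownian motion and one sign constraint. Their coefficients and the vector $q\neq0$ have integer entries, computable from $\theta$. Moreover:*

*(i) If $\theta\in\mathcal H$, then $(S_\theta)$ is exactly controllable at every $T>0$.*

*(ii) If $\theta\notin\mathcal H$ and $X_0=q$, then $\mathbb E|X_t|^2\ge|q|^2$ for every admissible control and every $t\ge0$.*

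*Proof.* (ii) Let $Y$ solve

$$dY=-A^\intercal Y\,dt-H^\intercal Y\,dW,\qquad Y_0=q. \tag{4.3}$$

By Itô's formula, the drift of $|Y|^4$ is at most $(4|A_*-bq^\intercal|+6|H|^2-4\lambda)|Y|^4\le0$. Hence

$$\mathbb E|Y_t|^4\le|q|^4. \tag{4.4}$$

This bound holds for every $\theta$.

Now let $\theta\notin\mathcal H$. By Lemma 4.2.1, $q\ge0$ as a function. By Lemma 4.2.2, every $\Omega_j(\cdot\,;q)$ is non-negative. For $y=q$, the left side of (4.2) expands into a combination of their values with non-negative coefficients. So $q\in N_T$ for every $T$, and the dual process (4.3) is positive. By (2.2) and (4.4),

$$|q|\,\|X_t\|\ge\mathbb E\langle X_t,Y_t\rangle\ge|q|^2.$$

(i) Let $\theta\in\mathcal H$, and suppose $N_T\ne\{0\}$ for some $T>0$.

The cone $N_T$ is pointed. Indeed, if $\pm y\in N_T$, then equality holds in (4.2). The coefficient of $\tau_1\cdots\tau_{m-1}$ gives $\Omega_m(\cdot\,;y)=0$ for all $m$, so $y=0$ by Lemma 4.2.2.

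By Lemma 3.2.2, $N_T$ contains a real eigenvector $y=(\psi_1,\dots,\psi_\ell)$ of $F$. Then $Fy=0$, so no $\psi_j$ depends on its first variable. Each $\psi_j$ therefore depends on at most $\ell-1$ variables, and

$$|\psi_j(a)|\le c(1+|a|)^{r(\ell-1)}=c(1+|a|)^{2k(\ell^2-1)}. \tag{4.5}$$

Take all $\tau_i$ equal to $\tau=T/(2\ell)$. For $m\le2\ell$, expanding (4.2) gives

$$\sum_{j=1}^m\tau^{j-1}\sum_{I_1,\dots,I_j}\Omega_j(a_{I_1},\dots,a_{I_j};y)\ge0. \tag{4.6}$$

The inner sum runs over partitions of $\{1,\dots,m\}$ into $j$ non-empty consecutive blocks, and $a_I=\sum_{h\in I}a_h$.

Let $i$ be the least index with $\psi_i\ne0$. For $m=i$, inequality (4.6) says that $\psi_i\ge0$. Choose $a^0\in\mathbb R^i$ with $\psi_i(a^0)>0$. By Lemma 4.2.1, choose $s$ with $f(s)<0$. Now take $m=i+\ell$ and

$$a=(a^0,\ R+s_0,\dots,R+s_\nu,\ R),\qquad R\to\infty .$$

The terms of (4.6) fall into three groups.

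- The terms with $j\le\ell$ are $O(R^{2k(\ell^2-1)})$, by (4.5).
- The terms with $\ell<j<i+\ell$ vanish, because they contain the factor $\psi_{j-\ell}=0$.
- The single term with $j=i+\ell$ equals $\tau^{i+\ell-1}\psi_i(a^0)f(s)R^{2k\ell^2}(1+o(1))$.

The sum tends to $-\infty$, which contradicts (4.6). So $N_T=\{0\}$, and Theorem 2.2.2 gives exact controllability. □

**Corollary 4.3.2** *For systems (3.1) with integer coefficients, $d=1$, $K=\mathbb R_+$ and the dimension $n$ above, the following are undecidable:*

- *each of the four controllability notions, whether at $T=1$, at some $T$, or at every $T$;*
- *stabilisability.*

*For none of these properties is the set of real coefficients having it semialgebraic, or definable in any o-minimal expansion of the real field.*

*Proof.* By Theorem 4.3.1, $(S_\theta)$ has any one of these properties if and only if $\theta\in\mathcal H$.

The coefficients of $(S_\theta)$ extend to semialgebraic functions of a real parameter $\theta$. If the property were definable, $\mathcal H$ would be the set of natural numbers in a finite union of points and intervals. Such a set is decidable. □

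Control of the diffusion is not needed for the approximate notions. Consider the system with state $(X,V)\in\mathbb R^{2n}$,

$$dX=(AX+HV+bu)\,dt+V\,dW,\qquad dV=v\,dt,\qquad v\in\mathbb R^n,\quad u\ge0. \tag{$S'_\theta$}$$

It is of type (2.1) with $D=0$.

**Corollary 4.3.3** *If $\theta\in\mathcal H$, then $(S'_\theta)$ is approximately controllable at every $T>0$. It is also stabilisable, with state and control square-integrable on $[0,\infty)$. If $\theta\notin\mathcal H$, then $\mathbb E|X_t|^2\ge|q|^2$ for every control from $(q,0)$.*

*Hence approximate controllability, approximate null controllability and stabilisability are undecidable for systems with $D=0$.*

*Proof.* The case $\theta\notin\mathcal H$ is Theorem 4.3.1(ii), with $V$ in the role of the free control.

Let $\theta\in\mathcal H$. A positive dual process has two components,

$$dY=-A^\intercal Y\,dt+Z\,dW,\qquad dY'=-(H^\intercal Y+Z)\,dt+Z'\,dW,$$

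with $Y'=0$ and $\langle b,Y\rangle\ge0$. So $Z'=0$ and $Z=-H^\intercal Y$. Then $Y_0\in N_T=\{0\}$, and $Y$ vanishes. Lemma 2.2.1(b) gives approximate controllability.

For each signed coordinate vector of $\mathbb R^{2n}$, choose a control that brings the $L^2$ norm of the state below $1/(2\sqrt{2n})$ at time $1$. Non-negative combinations of these controls halve the norm of any initial state, with state and control bounded in $L^2$ by a constant times that norm. Repeating this on successive unit intervals gives geometric decay. □

## 4.4 Conclusion

Writing each free control as a difference of two non-negative controls gives the same results with the non-negative orthant as the control cone.

For (3.1) with rational data and $K=\mathbb R_+$, exact controllability at a rational time $T$ can be confirmed when it holds. Indeed, $\mathcal C_T=\mathbb R^n$ if and only if $0$ is interior to the convex hull of finitely many generators with rational parameters. This open condition can be verified at finite precision. So that decision problem is equivalent to the halting problem.

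# 5 Constrained Linear Quadratic Problems

## 5.1 Introduction

We return to the question of Section 1.1. For the system $(S_\theta)$ with $X_0=q$, consider

$$\textbf{minimize}\quad J(u,v)=\mathbb E\int_0^1(u_t^2+|v_t|^2)dt\qquad\textbf{subject to}\quad\mathbb E|X_1|^2\le\tfrac14|q|^2, \tag{P1}$$

$$\textbf{minimize}\quad\mathbb E\int_0^\infty(|X_t|^2+u_t^2+|v_t|^2)dt. \tag{P2}$$

Both costs are uniformly convex. Problem (P1) is *strictly feasible* if some admissible control satisfies its constraint with strict inequality. Let $V_\theta$ be its value. Under strict feasibility, the usual separation argument, as in [20, Section 2.2], gives a Lagrange multiplier $\mu\ge0$ with

$$V_\theta=\inf_{u\ge0,\ v}\Big\{J(u,v)+\mu\big(\mathbb E|X_1|^2-\tfrac14|q|^2\big)\Big\}. \tag{5.1}$$

## 5.2 Strict Feasibility and Lagrange Multipliers

**Theorem 5.2.1** *If $\theta\in\mathcal H$, then (P1) is strictly feasible and (P2) has finite value. Otherwise (P1) is infeasible and (P2) has infinite value. Thus feasibility of (P1), strict feasibility of (P1) and finiteness of (P2) are undecidable.*

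*The same holds for $(S'_\theta)$ started at $(q,0)$, with $(X,V)$ in place of $X$.*

*Proof.* For $\theta\in\mathcal H$, steer to $0$ at time $1$ and then use the zero control. For $\theta\notin\mathcal H$, apply Theorem 4.3.1(ii). For $(S'_\theta)$, use Corollary 4.3.3. □

**Theorem 5.2.2** *Let $\theta\in\mathcal H$, and let $R$ be the least maximum norm of an integer zero of $p(\theta,\cdot)$. If $R\ge1$, then the value of (P1) and every multiplier in (5.1) satisfy*

$$V_\theta\ge\tfrac16e^{R^2/16},\qquad\mu\ge V_\theta/|e^Aq|^2 .$$

*Consequently, no total computable function of the data bounds the value, or the least multiplier, on all strictly feasible problems (P1).*

*Proof.* Let $Y$ solve (4.3). The process $\hat Y_t=e^{\lambda t}e^{-2W_tF}Y_t$ solves $\hat Y'=e^{-2WF}Le^{2WF}\hat Y$. Its Peano–Baker series gives

$$\langle b,Y_t\rangle=e^{-\lambda t}\sum_{j\ge1}\int_{0<t_1<\dots<t_{j-1}<t}\Omega_j\big(2W_{t_1},\,2(W_{t_2}-W_{t_1}),\dots,2(W_t-W_{t_{j-1}});q\big)\,dt_1\cdots dt_{j-1},$$

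where the term $j=1$ is $\Omega_1(2W_t;q)$.

Let $\mathcal E=\{\sup_{t\le1}|W_t|>R/2\}$, so that $\mathbb P(\mathcal E)\le2e^{-R^2/8}$. Outside $\mathcal E$, the series evaluates $f$ only at points with all $|s_i|\le4R$. By Lemma 4.2.1, $f\ge0$ at these points, because $(4R+1)/(2\pi)<R$. So $\langle b,Y_t\rangle\ge0$ on $[0,1]$ outside $\mathcal E$.

By (4.4) and Hölder's inequality, $\|\langle b,Y\rangle^-\|\le|q|\,\mathbb P(\mathcal E)^{1/4}$. For any feasible control, (2.2) therefore gives

$$\tfrac12|q|^2\ge\mathbb E\langle X_1,Y_1\rangle\ge|q|^2-\|u\|\,|q|\,\mathbb P(\mathcal E)^{1/4}.$$

Since $|q|\ge1$, we obtain $\|u\|^2\ge\frac14\mathbb P(\mathcal E)^{-1/2}\ge\frac16e^{R^2/16}$. Inserting the zero control into (5.1) gives $V_\theta\le\mu|e^Aq|^2$.

A computable bound on $V_\theta$ or on $\mu$ would give a computable bound on $R$. A finite search for an integer zero would then decide $\mathcal H$. □

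## 5.3 Conclusion

The Lagrange method solves the problem without the terminal constraint for each multiplier, and then searches for the right multiplier. For multidimensional cone-constrained problems, this search cannot be confined to a computable interval, even when strict feasibility is known. Problems (P1) and (P2) are mean-field LQ problems whose mean-field coefficients vanish, so the same obstruction applies to cone-constrained mean-field problems.

# 6 Conclusion

For constant coefficients and an arbitrary closed convex control cone, exact controllability in finite time is characterised by (H) and the absence of obstruction cones. Brammer's and Peng's conditions are the cases in which it suffices to check rays and subspaces. In general the criterion is undecidable, and so is the strict feasibility assumption of the Lagrange method.

Three questions remain open.

- When (H) fails, we have only the dual description of approximate controllability in Lemma 2.2.1(b). Corollary 4.3.3 rules out an algorithm, but a geometric criterion may still exist.
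- The dimension in Chapter 4 is very large, and we do not know the least dimension in which undecidability occurs.
- Our positive criteria do not include mean-field terms. An extension would presumably replace cones of vectors by cones of random variables.
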